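\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{titlesec}
\titleformat{\subsubsection}[runin]{\normalfont\bfseries}{\thesubsubsection.}{3pt}{}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}
\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Exact Convergence Rates Under Every Convex Growth Bound Follow From a Sobolev Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Restarting and rate lifting determine the cost of convex minimization under a growth bound up to constant factors by treating one scale of accuracy at a time. We determine exactly how the scales interact. For any convex growth function, and for either the gradient oracle of an $L$-smooth objective or the proximal oracle with stepsize $1/L$, the optimal number of rounds of queries is $(T+o(1))\sqrt L$. Here $T$ is the largest integral of a weight for which a one-dimensional Sobolev inequality holds. One method attains this rate for all growth functions at once. For H\"older growth with exponent $p\ge2$, and more generally for bounds convex in the squared distance, fixed-step methods with boundedly many queries per round come arbitrarily close to it. Under such bounds, a method making one query per round comes within a factor $1.27$, for any set of minimizers. In particular, our theory characterizes the sharp constant, counted in rounds, in Nemirovskii and Nesterov's rate for smooth minimization for every $p>2$.
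\end{abstract}

\section{Introduction}
First-order methods often beat their general guarantees because the objective grows away from its minimizers. The standard model of this is H\"older growth, $f(x)\ge f_*+\alpha\,\dist(x,X_*)^p$, which holds locally with some exponent for semialgebraic convex functions~\cite{BDL}. The optimal orders of convergence under such bounds go back to Nemirovskii and Nesterov~\cite{NN}. Two reductions explain them. Restarting~\cite{NN,Roulet,RG} turns a general rate into a rate under growth. Grimmer's rate lifting~\cite{Grimmer} goes the other way, and so turns general lower bounds into lower bounds under growth.

Both reductions look at one scale of accuracy at a time. Lifting keeps only the hardest scale, and restarting adds up the scales as if they were separate problems. Neither says what the whole growth bound is worth to an algorithm.

Without growth, this question has exact answers. The method of Kim and Fessler~\cite{KF} meets Drori's lower bound~\cite{Drori} for smooth minimization, and an accelerated proximal method of G\"uler~\cite{Guler} meets the lower bound of~\cite{OptISTA}. The strongly convex case is settled in~\cite{DT,ITEM}. The work closest to ours is that of Wang~\cite{Wang}, who shows that Polyak's subgradient method is exactly optimal for reducing the distance to optimality for Lipschitz objectives under a general error bound. For smooth objectives, the analyses in~\cite{ADR,ADLR} improve on the constants of restarting when $p=2$, and~\cite{Lemniscate} obtains a method for the related task of reducing the gradient whose constant comes from a nonlinear differential equation. These works do not identify the optimal leading term for smooth minimization under H\"older growth with any exponent.

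\begin{table}
\begin{center}
\renewcommand{\arraystretch}{2}
\begin{tabular}{c|c|c|c|c}
& General & $p>2$ & Quad.~Growth & Sharp Growth\\ \hline
$S$ & $\dfrac{D}{\sqrt\epsilon}$ & $\dfrac{g_p+o(1)}{\alpha^{1/p}\epsilon^{1/2-1/p}}$ & $\dfrac{2+\log(\alpha D^2/4\epsilon)}{\sqrt\alpha}$ & $(108^{1/4}+o(1))\sqrt{\dfrac D\alpha}$\\
$S/T$ & $1$ & in $[1,1.27]$ & in $[1,1.27]$ & in $[1,2]$
\end{tabular}
\end{center}
\caption{The optimal number of rounds is asymptotic to $T\sqrt L$, and $S$ is an explicit estimate of $T$. Here $D$ bounds the initial distance, $\epsilon$ is small, $o(1)$ refers to $\epsilon\to0$, and $g_p$ is defined in Corollary~\ref{cor:holder}. The last column concerns only the proximal oracle.}\label{tab:rates}
\end{table}

\paragraph{Our Contribution.}
This work gives one formula for the optimal leading term under every convex growth bound (Theorem~\ref{thm:exact}). Consider the distance from the minimizer to the affine space a method has explored. We show that, in the limit of large $L$, a growth bound restricts how slowly this distance can decay through a weighted Sobolev inequality and through nothing else. Every objective that remains unsolved produces a weight satisfying the inequality, and every such weight produces a hard objective.

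When the growth bound is convex in the squared distance, a duality argument turns the failure of the inequality into a fixed-step method (Theorem~\ref{thm:fixed}). We also estimate the formula by an explicit integral, which under the same condition is attained with one query per round (Theorem~\ref{thm:explicit}). Table~\ref{tab:rates} evaluates this integral for H\"older growth.

Our exact results count rounds of parallel queries, as in~\cite{Nem94,RG}, and measure growth from one minimizer. With one query per round, or with growth measured from $X_*$, the lower bound still applies, but our upper bound for $p\ge 2$ matches it only within a factor $1.27$. We do not treat randomized methods or H\"older continuous gradients with exponent below one.

\paragraph{Outline.} Section~\ref{sec:results} fixes the model and states our theorems. Section~\ref{sec:proofs} proves them. The calculations for H\"older growth are in the appendix.

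\section{Exact Complexity Theorems}\label{sec:results}
We minimize a closed proper convex function $f\colon\RR^n\to\RR\cup\{\infty\}$, with minimum $f_*$ attained on $X_*$, starting from $x_0$. Fix $D,\epsilon>0$ and a \emph{growth function}, meaning a convex $\varphi\colon[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. An $\epsilon$-minimizer is a point with $f(x)-f_*\le\epsilon$.

We consider two oracles. At a query $q$, the \emph{proximal oracle} returns the minimizer $x$ of $f+\frac L2\|\cdot-q\|^2$ together with $f(x)$. The \emph{gradient oracle} applies when $\nabla f$ is $L$-Lipschitz, and returns $f(q)$ and $\nabla f(q)$. With the gradient oracle we assume $\varphi(r)=O(r^2)$ as $r\to0$, since otherwise no smooth function has the required growth.

\subsection{Formalization of the Exact Rate}
We make three assumptions on the method and the problem.
\begin{itemize}
\item[(A1)] The method is deterministic. In each round it submits a batch of queries determined by earlier answers, and after the last round it outputs a point. The batch size has a bound that may depend on $L,\varphi,D,\epsilon$, but not on $n$ or $f$.
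\item[(A2)] Some $x_*\in X_*$ has $\|x_0-x_*\|\le D$.
\item[(A3)] For this $x_*$, every $x\in B(x_*,D)$ has $f(x)\ge f_*+\varphi(\|x-x_*\|)$.
\end{itemize}
Let $N(L)$ be the least number of rounds in which some such method outputs an $\epsilon$-minimizer of every such problem, in every dimension.

Set $\psi(r)=\max\{\epsilon,\varphi(r)\}$ and $\Psi(s)=\psi(\sqrt s)$. A \emph{profile} is an absolutely continuous nonincreasing function $w$ on $[0,D^2]$ with $w(0)=1$ and $w(D^2)=0$. A nonnegative weight $m\in L^2(0,D^2)$ is \emph{admissible} if
\begin{equation}\label{eq:sobolev}
\int_0^{D^2}\Big(\frac{w'(s)}{m(s)}\Big)^2ds\ \ge\ \Psi\Big(\int_0^{D^2}w(s)^4\,ds\Big)\qquad\text{for every profile }w\ .
\end{equation}
The integrand on the left is $0$ where $w'=0$, and is $\infty$ where only $m$ vanishes. Define
$$T=T(\varphi,D,\epsilon)=\sup\Big\{\int_0^{D^2}m(s)\,ds\ \Big|\ m\text{ is admissible}\Big\}\ .$$

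\begin{theorem}\label{thm:exact}
For either oracle and any growth function,
$$\lim_{L\to\infty}\frac{N(L)}{\sqrt L}=T(\varphi,D,\epsilon)\ .$$
The upper bound is attained by a method that is given $L$, $D$ and its number of rounds, but neither $\varphi$ nor $\epsilon$.
\end{theorem}

\paragraph{On the Meaning of~\eqref{eq:sobolev}.}
The variable $s$ is the squared distance from $x_*$ to the explored space, and $\sqrt L\,m(s)\,ds$ is the number of rounds spent lowering it by $ds$. A profile is a choice of momentum. The left side of~\eqref{eq:sobolev} is the objective gap that this momentum guarantees. The integral on the right is the squared distance from the resulting iterate to $x_*$. So the inequality says that no choice of momentum solves the problem or contradicts the growth bound.

\subsection{Improved Methods with Few Queries}
The method behind Theorem~\ref{thm:exact} uses very large batches. Much simpler methods suffice when $s\mapsto\varphi(\sqrt s)$ is convex, as it is for $\varphi(r)=\alpha r^p$ with $p\ge2$. Call a method \emph{fixed-step} if each query is $x_0$ plus a predetermined linear combination of earlier (sub)gradients.

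\begin{theorem}\label{thm:fixed}
Suppose $s\mapsto\varphi(\sqrt s)$ is convex, and let $t>T$. There is an integer $K$ such that, for either oracle and all large $L$, a fixed-step method with $K$ queries per round finds an $\epsilon$-minimizer of every problem satisfying (A2) and (A3) in $\lceil t\sqrt L\rceil$ rounds.
\end{theorem}

Let $\sigma$ be the largest convex function on $[0,D^2]$ with $\sigma\le1/\Psi$ and $\sigma(D^2)=0$. Define
$$S=S(\varphi,D,\epsilon)=\int_0^{D^2}\sqrt{-\sigma'(s)}\,ds\ .$$
This integral takes the place of the sum over scales in a restarting analysis.

\begin{theorem}\label{thm:explicit}
Every growth function has $T\le S\le2T$. If $s\mapsto\varphi(\sqrt s)$ is convex, then $S\le\sqrt{8/5}\,T$. In this case, for any $t>S$, either oracle, and all large $L$, a fixed-step method with one query per round finds an $\epsilon$-minimizer within $t\sqrt L$ rounds. This method needs only $\dist(x_0,X_*)\le D$ and
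$$f(x)\ge f_*+\varphi(\dist(x,X_*))\quad\text{whenever }\dist(x,X_*)\le D\ .$$
\end{theorem}

\subsection{Recovering Rate Lifting and the H\"older Rates}
For $\varphi=0$, admissibility means $\int m^2\le1/\epsilon$. Hence $T=D/\sqrt\epsilon$, in agreement with~\cite{KF,Drori,OptISTA}. In general, $T$ depends on $\varphi$ and $\epsilon$ only through $\psi$ on $[0,D]$, and enlarging $\psi$ cannot increase it. So for $1\le p<q$,
$$T(0,D,\epsilon)=T(\epsilon D^{-p}r^p,D,\epsilon)\ ,\qquad T(\alpha r^q,D,\epsilon)\le T(\alpha^{p/q}\epsilon^{1-p/q}r^p,D,\epsilon)\ .$$
These are the two substitutions of~\cite{Grimmer}, here applied to optimal rates. When $p>2$, rescaling turns the limit $L\to\infty$ into the more usual limit $\epsilon\to0$.

\begin{corollary}\label{cor:holder}
Let $\varphi(r)=\alpha r^p$ with $p>2$, and fix $L$ and $D$ with $\alpha D^{p-2}<L/2$. For either oracle, as $\epsilon\to0$,
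$$N(L)=(c_p+o(1))\frac{\sqrt L}{\alpha^{1/p}\epsilon^{1/2-1/p}}\ ,\qquad\text{where } c_p=\lim_{R\to\infty}T(r^p,R,1)\ .$$
Moreover,
$$\sqrt{5/8}\,g_p\le c_p\le g_p:=\frac{\sqrt{2p}}{p-2}\Big(1+\frac p2\Big)^{1/2+1/p}\ .$$
The constant $g_p$ is attained with one query per round, even when growth is measured from $X_*$.
\end{corollary}

For example, $2.54<c_4\le g_4<3.23$. In comparison, restarting the exactly optimal general method, with target gaps shrinking by a factor $b^4$, gives the constant $b^2/(b-1)\ge4$ by the usual analysis.

\section{Proofs of the Complexity Theorems~\ref{thm:exact}, \ref{thm:fixed} and~\ref{thm:explicit}}\label{sec:proofs}
We first put the two oracles in a common form. The \emph{answer} to a query $q$ is a triple $(x,g,u)$ with $x=q-g/L$. For the proximal oracle, $x$ is the returned point, so $g\in\partial f(x)$, and $u=f(x)-f_*$. For the gradient oracle, $g=\nabla f(q)$ and $u=f(q)-\|g\|^2/2L-f_*$. Our methods output the point $x$ with the least $u$, which does not require knowing $f_*$.

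In both cases, any two answers and any minimizer $x_*$ satisfy
$$f(x)-f_*\le u\le\langle g,x-x_*\rangle\ ,\qquad u^+-u\le\langle g^+,x^+-x\rangle\ .$$
For the gradient oracle, these rearrange the standard inequalities of~\cite[Theorem 2.1.5]{Nesterov}. It follows that $\|x-x_*\|\le\|q-x_*\|$, and that for $0\le a\le a^+$,
\begin{equation}\label{eq:basic}
a^+u^+-au\le\langle g^+,\,a^+(x^+-x_*)-a(x-x_*)\rangle\ .
\end{equation}
Terms multiplied by $a=0$ are omitted.

Two further facts are used repeatedly. By convexity, (A3) gives $f(x)-f_*\ge\varphi(\min\{\|x-x_*\|,D\})$ everywhere. Since $\Psi\ge\epsilon$, if $m$ satisfies~\eqref{eq:sobolev} up to an additive error $\delta\epsilon$ with $\delta<1$, then $\sqrt{1-\delta}\,m$ is admissible.

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:exact}}
Fix $t>T$ and set $N=\lceil t\sqrt L\rceil$ and $\zeta=D/N^2$. Let $V_k$ be $x_0$ plus the span of all vectors $g$ from the first $k$ rounds. In round $k$, the method queries a finite $\zeta$-net of $V_{k-1}\cap B(x_0,3D)$. By induction, the batch sizes are bounded independently of $n$.

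Suppose every answer has $u>\epsilon$. We show that for large $L$ this yields an admissible weight with integral above $T$. Translate so that $x_*=0$, let $z_k$ be the point of $V_k$ nearest to $0$, and set
$$s_k=\|z_k\|^2\ ,\qquad y_k=\|z_{k-1}-z_k\|\ .$$
The vectors $z_{k-1}-z_k$ are orthogonal to each other and to $z_N$. In particular, $y_k^2=s_{k-1}-s_k$.

Take any $0=w_0\le\dots\le w_N=1$ and put $a_k=w_k^2$. For each $k$ with $a_k>0$, let $(x_k,g_k,u_k)$ be the answer to a round $k$ query within $\zeta$ of
$$\frac{a_{k-1}x_{k-1}+(a_k-a_{k-1})z_{k-1}}{a_k}\ .$$
Such a query exists because inductively $x_k\in V_k$ and $\|x_k\|\le D+k\zeta\le2D$. Since $g_k\perp z_k$, we have $\langle g_k,z_{k-1}\rangle\le y_k\|g_k\|$. So~\eqref{eq:basic} gives
$$a_ku_k-a_{k-1}u_{k-1}\le\big((a_k-a_{k-1})y_k+a_k\zeta\big)\|g_k\|-\frac{a_k}L\|g_k\|^2\le2e_kb_k-b_k^2\ ,$$
where $b_k=w_k\|g_k\|/\sqrt L$ and $e_k=\sqrt L\,\big((w_k-w_{k-1})y_k+\zeta\big)$. Summing gives $0\le u_N\le2\langle e,b\rangle-\|b\|^2$. Hence $u_N\le\|e\|^2$ and $\|b\|\le2\|e\|$. Unrolling the definition of $x_N$ gives
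$$\Big\|x_N-z_N-\sum_{k=1}^Na_k(z_{k-1}-z_k)\Big\|\le N\zeta+\sum_{k=1}^N\frac{a_k\|g_k\|}L\le\frac DN+2\sqrt{\frac NL}\,\|e\|\ .$$

Write $E=L\sum_ky_k^2(w_k-w_{k-1})^2$ and $R^2=s_N+\sum_ky_k^2w_k^4\le D^2$. Then $\|e\|\le\sqrt E+\sqrt{LN}\zeta$, and $\sqrt{LN}\zeta\to0$. If $E\le\Psi(D^2)$, the bounds above give $u_N\le E+o(1)$ and $\|x_N\|=R+o(1)$. Since $u_N\ge\psi(\min\{\|x_N\|,D\})$, we obtain
\begin{equation}\label{eq:discrete-upper}
E\ge\Psi(R^2)-o(1)\ ,
\end{equation}
uniformly over the problem and the $w_k$. This also holds trivially if $E>\Psi(D^2)$.

Taking a sequence that jumps from $0$ to $1$ at index $k$ shows $y_k>0$ for large $L$. Define $m=1/(\sqrt L\,y_k^2)$ on each $(s_k,s_{k-1})$ and $m=0$ elsewhere. Consider a profile $w$ for which the left side of~\eqref{eq:sobolev} is finite, and set $w_k=w(s_k)$. Then $w_0=0$ and $w_N=1$. The Cauchy--Schwarz inequality gives $\int(w'/m)^2\ge E$, and monotonicity gives $\int w^4\le R^2$. By~\eqref{eq:discrete-upper}, $(1-o(1))m$ is admissible. But $\int m=N/\sqrt L\ge t>T$, a contradiction for large $L$.

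\subsection{Proof of the Lower Bound in Theorem~\ref{thm:exact}}\label{subsec:lower}
As in~\cite{NY,GN,DT,Wang}, our hard objective reveals one direction per round. Smoothing by infimal convolution follows~\cite{GN}. The difficulty is to impose growth at every point without revealing directions early and without losing a constant factor. We do this in three steps.

For a convex function $h$ on $[0,\infty)$, write $I[h](r)=h(r)-rh'(r)$ for the intercept of its tangent at $r$, using the right derivative. Note that $I[h](r)\le I[h](0)=h(0)$.

\begin{lemma}\label{lem:schedule}
Let $0<t<T$. There is a $\Gamma$ such that for all large $L_0$ and $M=\lceil t\sqrt{L_0}\rceil$, some $y_1,\dots,y_M>0$ have $\sum y_k^2=D^2$, $\max y_k^2\le\Gamma\min y_k^2$, and
\begin{equation}\label{eq:discrete}
L_0\sum_{k=1}^My_k^2(w_k-w_{k-1})^2\ge\Psi\Big(\sum_{k=1}^My_k^2w_k^4\Big)\quad\text{whenever }0=w_0\le\dots\le w_M=1\ .
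\end{equation}
\end{lemma}

\begin{lemma}\label{lem:radial}
Given such $y_k$, let $\ell>1$ and $L=\ell^2L_0$. There are convex nondecreasing functions $h_k\colon[0,\infty)\to(0,\infty)$ with $h_M(r)\ge\psi(r/\ell)$ and
\begin{equation}\label{eq:chain}
h_k\Big(\sqrt{r^2+y_k^2}\Big)\le h_{k-1}(r)-\frac{\big(I[h_{k-1}](r)\big)_+^2}{Ly_k^2}\qquad\text{for all }r\ge0
\end{equation}
whenever $k_0<k\le M$. The integer $k_0$ depends only on $\ell$ and $\Gamma$.
\end{lemma}

\begin{lemma}\label{lem:hard}
Given such $h_k$, let $\varphi_0\le h_M$ be a growth function. Consider any method satisfying (A1) that uses the proximal oracle for fewer than $M-k_0$ rounds. In some dimension there is a finite convex $F$ and a point $x_*$ with
$$\|x_0-x_*\|\le D\ ,\qquad F(x_*)=0\ ,\qquad F\ge\varphi_0(\|\cdot-x_*\|)\ ,$$
such that the output $\hat x$ of the method on $F$ has $F(\hat x)\ge F_L(\hat x)\ge h_M(0)$. Here $F_L(q)=\min_x\{F(x)+\frac L2\|x-q\|^2\}$.
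\end{lemma}

We first deduce the lower bound from these lemmas. Fix $\ell>1$. If $m$ is admissible, then $\ell\, m(\ell^4s)$, extended by zero, is admissible for the data $(\ell^2\varphi(\ell^2\,\cdot),D,\ell^2\epsilon)$. So these data have value at least $T/\ell^3$. Apply the lemmas to them with $t<T/\ell^3$ and $\varphi_0(r)=\varphi(\ell r)$. Then $F$ satisfies (A2) and (A3), and $h_M(0)\ge\ell^2\epsilon>\epsilon$. For the proximal oracle this proves $N(L)\ge t\sqrt L/\ell-k_0$ for large $L$.

The envelope $F_L$ is convex and $L$-smooth, has minimum $0$ at $x_*$, and its gradient oracle is determined by the proximal oracle of $F$. Put $r=\|q-x_*\|$. Every $x$ has $\|x-x_*\|\ge r/\ell$ or $\|x-q\|\ge(1-1/\ell)r$, so
\begin{equation}\label{eq:envelope}
F_L(q)\ge\min\Big\{\varphi(r),\ \frac L2\Big(1-\frac1\ell\Big)^2r^2\Big\}\ .
\end{equation}
Thus $F_L$ satisfies (A3) for large $L$, and the same bound on $N(L)$ holds for the gradient oracle. Letting $t\uparrow T/\ell^3$ and $\ell\downarrow1$ completes the proof.

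\subsubsection{Proof of Lemma~\ref{lem:schedule}}
First we show that continuous positive weights suffice in the definition of $T$. Let $m$ be admissible and let $\tilde m\to m$ in $L^2$, with $\tilde m$ continuous and positive on $[0,D^2]$. Given a profile $\tilde w$, put $\xi=-\tilde w'/\tilde m$. Only the case $\|\xi\|_2^2\le\Psi(D^2)$ needs checking. Then $W(s)=\int_s^{D^2}m\xi$ is uniformly within $\|m-\tilde m\|_2\|\xi\|_2=o(1)$ of $\tilde w$. Applying~\eqref{eq:sobolev} for $m$ to $W/W(0)$ gives $\|\xi\|_2^2\ge\Psi(\int\tilde w^4)-o(1)$, uniformly in $\tilde w$. So $(1-o(1))\tilde m$ is admissible.

Now fix a continuous positive admissible $m$ with $t'=\int m>t$. Choose $D^2=s_0>\dots>s_M=0$ so that $m$ has integral $t'/M$ on each $[s_k,s_{k-1}]$. Set $y_k^2=s_{k-1}-s_k$ and $\Gamma=\max m/\min m$. Let $w$ interpolate the values $w(s_k)=w_k$ linearly. The mean of $m$ on the $k$th interval is $t'/(My_k^2)$, so uniformly in the $w_k$,
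$$\int\Big(\frac{w'}m\Big)^2=(1+o(1))\Big(\frac M{t'}\Big)^2\sum_ky_k^2(w_k-w_{k-1})^2\ ,\qquad\int w^4\ge\sum_ky_k^2w_k^4-\max_ky_k^2\ .$$
Since $(M/t')^2/L_0\to(t/t')^2<1$ and $\Psi$ is continuous and at least $\epsilon$, inequality~\eqref{eq:sobolev} implies~\eqref{eq:discrete} for large $L_0$.

\subsubsection{Proof of Lemma~\ref{lem:radial}}
For $1\le k\le M$, define
$$H_k(r)=\sup_{0<w_k\le\dots\le w_M=1}\frac1{w_k^2}\Big[\Psi\Big(w_k^4r^2+\sum_{j>k}y_j^2w_j^4\Big)-L_0\sum_{j>k}y_j^2(w_j-w_{j-1})^2\Big]\ .$$
Since $\psi$ is convex and nondecreasing, so is $H_k$. Also $H_k\ge\epsilon$ and $H_M=\psi$. Extending any sequence by $w_j=(j/k)w_k$ for $j<k$ and applying~\eqref{eq:discrete} shows
\begin{equation}\label{eq:height}
H_k(0)\le L_0\max_jy_j^2/k\ .
\end{equation}
The term $w_k^4r^2$ increases the argument of $\psi$ by at most $w_k^2r$, and $\psi$ is Lipschitz on bounded sets. So $H_k$ is finite everywhere.

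Fix $k\ge2$, and write $y=y_k$ and $\hat H(r)=H_k(\sqrt{r^2+y^2})$. Restricting the supremum for $H_{k-1}$ to $w_{k-1}=\theta w_k$ gives
\begin{equation}\label{eq:dp}
H_{k-1}(r)\ge\theta^{-2}\big[\hat H(\theta^2r)-L_0y^2(1-\theta)^2\big]\qquad\text{for }0<\theta\le1\ .
\end{equation}
This controls the tangents of $\hat H$, whereas~\eqref{eq:chain} involves those of the earlier function. We average over dilations to compare the two.

Let $\kappa=1/(\ell-1)$ and let $\Theta$ be a random variable with density $\kappa\theta^{\kappa-1}$ on $(0,1)$, so $\mathbb E\Theta=1/\ell$. Set $h_j(r)=\mathbb EH_j(\Theta r)$ for every $j$, and $\hat h(r)=\mathbb E\hat H(\Theta r)$. These functions are convex and nondecreasing. Jensen's inequality gives $h_M(r)\ge\psi(r/\ell)$, and $\Theta\le1$ gives $\hat h(r)\ge h_k(\sqrt{r^2+y^2})$. It remains to bound $\Delta=h_{k-1}-\hat h$ from below.

Inequality~\eqref{eq:dp} survives the averaging, and convexity gives $\hat h(\theta^2r)\ge\theta^2\hat h(r)+(1-\theta^2)I[\hat h](r)$. With $\tau=1/\theta-1$, we get
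$$\Delta\ge\sup_{\tau\ge0}\big\{(2\tau+\tau^2)I[\hat h]-L_0y^2\tau^2\big\}\ge\frac{(I[\hat h])_+^2}{L_0y^2}\ .$$
Any average $h(r)=\kappa r^{-\kappa}\int_0^rH(v)v^{\kappa-1}dv$ satisfies $rh'=\kappa(H-h)$. Since $H_{k-1}\ge\hat H$ by~\eqref{eq:dp}, this gives $r\Delta'\ge-\kappa\Delta$. Hence
$$Q:=I[h_{k-1}](r)=I[\hat h](r)+\Delta-r\Delta'\le y\sqrt{L_0\Delta}+(\kappa+1)\Delta\ .$$
If~\eqref{eq:chain} fails at $r$, then $Q>0$ and $\Delta<Q^2/(Ly^2)$. Substituting this and using $Q\le H_{k-1}(0)$ and~\eqref{eq:height},
$$1-\frac1\ell<\frac{(\kappa+1)Q}{Ly^2}\le\frac{(\kappa+1)\Gamma}{k-1}\ .$$
This is impossible for $k>k_0:=\lceil(\kappa+1)\Gamma/(1-1/\ell)\rceil$.

\subsubsection{Proof of Lemma~\ref{lem:hard}}
Shift the indices down by $k_0$, so that~\eqref{eq:chain} holds for $1\le k\le N:=M-k_0$. Take $x_0=0$. For orthonormal vectors $e_1,\dots,e_N$ chosen below, set
$$x_*=-\sum_{k=1}^Ny_ke_k\ ,\qquad\xi_k(x)=\langle e_k,x-x_*\rangle\ ,\qquad r_k(x)^2=\|x-x_*\|^2-\sum_{j>k}\xi_j(x)^2\ .$$
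Each $r_k\ge0$ is the norm of a projection of $x-x_*$. With $Q_k=I[h_{k-1}]$, define
$$G_k(x)=\sup_{r\ge0}\Big\{h_{k-1}'(r)\,r_{k-1}(x)+Q_k(r)+Q_k(r)_+\Big(\frac{\xi_k(x)}{y_k}-1\Big)\Big\}\ ,$$
$$F(x)=\max\{\varphi_0(\|x-x_*\|),\,G_1(x),\dots,G_N(x)\}\ .$$
Each $G_k$ is finite, convex and nondecreasing in $\xi_k$, and $G_k(x_*)\le0$. So $F(x_*)=0$ and $F$ has the stated growth. Moreover,
\begin{equation}\label{eq:tangent}
G_k(x)\ge h_{k-1}(r)+Q_k(r)_+\Big(\frac{\xi_k(x)}{y_k}-1\Big)\quad\text{for }r=r_{k-1}(x)\ ,
\end{equation}
with equality when $\xi_k(x)=y_k$.

Suppose a query $q$ is orthogonal to $e_k,\dots,e_N$, so that $\xi_j(q)=y_j$ for $j\ge k$. We claim that $F$ and $F^k=\max_{j\le k}G_j$ give the same answer at $q$, with value at least $h_N(0)$.

Let $x$ be the proximal point of $F^k$ at $q$, and put $r=r_{k-1}(x)$ and $Q=Q_k(r)_+$. As $F^k$ is constant along $e_j$ for $j>k$, we have $\xi_j(x)=y_j$ for those $j$. On the line through $x$ in direction $e_k$, only $G_k$ varies among the terms of $F^k$. By~\eqref{eq:tangent}, its slopes on this line lie in $[0,Q/y_k]$ where $\xi_k<y_k$. Optimality of $x$ along the line therefore gives
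$$0\le y_k-\xi_k(x)\le\frac Q{Ly_k}\le y_k\ .$$
The last step uses $Q\le h_{k-1}(0)\le Ly_k^2$, which follows from~\eqref{eq:chain} at $r=0$. Now~\eqref{eq:tangent} and~\eqref{eq:chain} give
$$F^k(x)\ge h_{k-1}(r)-\frac{Q^2}{Ly_k^2}\ge h_k(r_k(x))\ge h_{k+1}(r_{k+1}(x))\ge\dots\ge h_N(\|x-x_*\|)\ .$$
For $k\le j<N$, the term $h_j(r_j(x))$ equals $G_{j+1}(x)$, and the last term is at least $\varphi_0(\|x-x_*\|)$. Thus $F(x)=F^k(x)\ge h_N(0)$. Since $F\ge F^k$, the point $x$ is also the proximal point of $F$. This proves the claim.

This answer does not depend on the choice of $e_{k+1},\dots,e_N$. Indeed, define $\tilde F^k$ like $F^k$ but with $\sum_{i>k}\langle e_i,x\rangle^2$ added to each $r_{j-1}(x)^2$. This function depends only on $e_1,\dots,e_k$. It is at least $F^k$ and agrees with it at the point $x$ above, so it gives the same answer.

We may therefore choose the vectors as the method runs, in a sufficiently large dimension. After seeing the queries of round $k$, pick $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to all queries so far, and answer using $\tilde F^k$. Treat the output $\hat x$ as a query in round $N$. All answers agree with the final $F$, and the claim gives $F_L(\hat x)\ge h_N(0)$.

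\subsection{Proof of Theorem~\ref{thm:fixed}}
Our method runs $K$ accelerated sequences that share one center $z$. Sequence $j$ has constants $\lambda_j>0$ and $c_j\ge0$, a current weight $a_j\ge0$, and a latest answer with point $x_j$ and value $u_j$. There is also a scalar $B>0$. Given new weights $a_j^+>a_j$, one round queries
\begin{equation}\label{eq:query}
q_j=x_j+\Big(1-\frac{a_j}{a_j^+}-\frac{2c_ja_j}L\Big)(z-x_j)\ ,
\end{equation}
receives $(x_j^+,g_j^+,u_j^+)$, and updates
$$B^+=B+\sum_j\lambda_jc_j\big((a_j^+)^2-a_j^2\big)\ ,\qquad z^+=z-\frac1{2B^+}\sum_j\lambda_jb_jd_j\ ,$$
where $b_j=a_j^+-a_j+2c_j(a_j^+)^2/L$ and $d_j=g_j^+-2c_ja_j(x_j-z)$. For $K=1$ and $c_1=0$, this is a step of the kind used in~\cite{Guler,KF}. Negative distance terms in a potential, as below, appear for a single sequence in~\cite{ADR}.

\begin{lemma}\label{lem:potential}
If $L\sum_j\lambda_jb_j^2/(4a_j^+)\le B^+$, then for any minimizer $x_*$ the round does not increase
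$$B\|z-x_*\|^2+\sum_j\lambda_j\big(a_ju_j-c_ja_j^2\|x_j-x_*\|^2\big)\ .$$
\end{lemma}

\begin{lemma}\label{lem:dual}
Let $\Psi$ be convex and $t>T$. There are finitely many weights $\lambda_j>0$, affine minorants $c_js+\beta_j$ of $\Psi$ with $c_j\ge0$, and functions $\omega_j\in C^1[0,t]$ with $\omega_j(0)=0$, $\omega_j(t)=1$ and $\dot\omega_j>0$, such that some $B_0$ satisfies
$$\max_{[0,t]}\sum_j\lambda_j(\dot\omega_j^2-c_j\omega_j^4)<B_0<\frac1{D^2}\sum_j\lambda_j\beta_j\ .$$
\end{lemma}

These two lemmas give the theorem as follows. Evaluating at $0$ shows $B_0>0$. Start from $B=B_0$ and $a_j=0$, with $z$ and every $x_j$ equal to $x_0$. Run $N=\lceil t\sqrt L\rceil$ rounds, taking $a_j^+=\omega_j(kt/N)^2$ in round $k$. Uniformly in $k$,
$$\frac{Lb_j^2}{4a_j^+}\le\dot\omega_j(kt/N)^2+o(1)\ ,\qquad B^+=B_0+\sum_j\lambda_jc_j\omega_j(kt/N)^4\ .$$
So for large $L$, Lemma~\ref{lem:potential} keeps the potential at most $B_0D^2$.

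For large $L$, the coefficient in~\eqref{eq:query} lies in $[0,1]$, since $1-a_j/a_j^+\ge(t/N)\min\dot\omega_j$. Thus if $z$ and all $x_j$ lie in $B(x_*,D)$, then so do all $x_j^+$. The bound on the potential then gives $B^+\|z^+-x_*\|^2\le B^+D^2$. Hence all iterates stay in this ball.

At the end, $\sum_j\lambda_j(u_j-c_j\|x_j-x_*\|^2)\le B_0D^2<\sum_j\lambda_j\beta_j$. So some $j$ has $u_j<\psi(\|x_j-x_*\|)$. Since $u_j\ge\varphi(\|x_j-x_*\|)$ by (A3), we conclude that $u_j<\epsilon$.

\subsubsection{Proof of Lemma~\ref{lem:potential}}
Take $x_*=0$ and drop the index $j$. By~\eqref{eq:query}, the vector $e=a^+x^+-ax$ equals $(a^+-a)z-a^+d/L$. In particular, $e+az=a^+(z-d/L)$. By~\eqref{eq:basic}, the change in $au-c\|ax\|^2$ is at most
\begin{align*}
\langle g^+-2cax,e\rangle-c\|e\|^2&=\langle d,e\rangle-c\|e+az\|^2+ca^2\|z\|^2\\
&\le b\langle d,z\rangle-\frac{a^+}L\|d\|^2-c\big((a^+)^2-a^2\big)\|z\|^2\ .
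\end{align*}
Sum these with weights $\lambda_j$ and add $B^+\|z^+\|^2-B\|z\|^2$. Every term containing $z$ cancels, leaving
$$\frac1{4B^+}\Big\|\sum_j\lambda_jb_jd_j\Big\|^2-\sum_j\frac{\lambda_ja_j^+}L\|d_j\|^2\ .$$
This is nonpositive by the Cauchy--Schwarz inequality and the hypothesis.

\subsubsection{Proof of Lemma~\ref{lem:dual}}
Suppose the lemma fails. Then the convex cone in $C[0,t]$ generated by all the functions $D^2(\dot\omega^2-c\omega^4)-\beta$ misses the open cone of strictly negative functions. Separating these cones gives a positive measure $\nu$ of mass $D^2$ with
\begin{equation}\label{eq:measure}
\int(\dot\omega^2-c\omega^4)\,d\nu\ge\beta
\end{equation}
for all allowed $\omega,c,\beta$. By continuity, this remains true when we only require $\dot\omega\ge0$. Taking $c=0$ and $\beta=\epsilon$ shows that $\nu$ gives positive mass to every open subinterval.

Choose $\delta>0$ with $t-2\delta>T$. Convolve $\nu$ with a continuous probability density that is positive exactly on $(-\delta,\delta)$. The result $v$ is continuous on $\RR$, is positive on $[0,t]$, and has integral $D^2$. Averaging~\eqref{eq:measure} over shifts and maximizing over $(c,\beta)$ gives
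$$\int_\RR\dot\omega^2v\ge\Psi\Big(\int_\RR\omega^4v\Big)$$
for every nondecreasing $C^1$ function $\omega$ that is $0$ up to $\delta$ and $1$ from $t-\delta$ on. By approximation, this extends to absolutely continuous such $\omega$ with $\dot\omega\in L^2$.

Put $s(\tau)=\int_\tau^\infty v$. Define $m(s(\tau))=1/v(\tau)$ for $\tau\in[\delta,t-\delta]$, and $m=0$ elsewhere. For a profile $w$ with finite left side in~\eqref{eq:sobolev}, the last display with $\omega=w\circ s$ is exactly~\eqref{eq:sobolev}. So $m$ is admissible and $\int m=t-2\delta>T$, a contradiction.

\subsection{Proof of Theorem~\ref{thm:explicit}}
The comparison of $S$ and $T$ is a form of Maz'ya's principle~\cite{Mazya} that a Sobolev inequality is equivalent, up to a constant, to a bound on capacities.

The function $\sigma$ is Lipschitz and strictly decreasing, equals $1/\Psi$ at $0$, and is affine on intervals where $\sigma<1/\Psi$. It is therefore a uniform limit of inscribed polygons whose vertices other than $D^2$ have $\sigma=1/\Psi$. By convexity, their slopes converge boundedly almost everywhere. So for any $\delta>0$, there are $D^2=s_0>\dots>s_J=0$ with $\sigma_i:=\sigma(s_i)=1/\Psi(s_i)$ for $i\ge1$, with $\sigma_0=0$, and with
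$$\sum_{i=1}^J\sqrt{B_i}\,(s_{i-1}-s_i)\le S+\delta\ ,\qquad\text{where }B_i=\frac{\sigma_i-\sigma_{i-1}}{s_{i-1}-s_i}\ .$$
Note that $0<B_1\le\dots\le B_J$.

\subsubsection{Proof that $T\le S$}
Let $m$ be admissible and put $\mu(s)=\int_s^{D^2}m^2$. If $\mu(s)>0$, testing~\eqref{eq:sobolev} with $w=\min\{1,\mu/\mu(s)\}$ gives $\mu(s)\le1/\Psi(s)$. Hence $\mu(s_i)\le\sigma_i$ for all $i$. On the $i$th interval, use $2m\le m^2/\sqrt{B_i}+\sqrt{B_i}$ to get
$$2\int m\le\sum_i\frac{\mu(s_i)-\mu(s_{i-1})}{\sqrt{B_i}}+S+\delta\ .$$
Summation by parts shows that the sum is nondecreasing in each $\mu(s_i)$ with $i\ge1$. Replacing these by $\sigma_i$ gives $\int m\le S+\delta$.

\subsubsection{Proof that $S\le2T$ and $S\le\sqrt{8/5}\,T$}
Let $w$ be a profile. Minkowski's inequality gives $(\int w^4)^{1/2}\le\int\sqrt s\,|(w^2)'|$, and integration by parts gives $\int w^4=\int s\,|(w^4)'|$. So Jensen's inequality and $\Psi\le1/\sigma$ yield
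\begin{equation}\label{eq:jensen}
\Psi\Big(\int w^4\Big)\le\int\frac{|(w^k)'|}\sigma
\end{equation}
with $k=2$ always, and with $k=4$ when $\Psi$ is convex.

Suppose a polynomial $A$ satisfies $0\le A(w)\le C^2w^2$ and $A'(w)+kw^{k-1}\le2C\sqrt{A(w)}$ on $[0,1]$. Then
$$\frac{|(w^k)'|}\sigma\le\frac{2C\sqrt{A(w)}\,|w'|+(A\circ w)'}\sigma\le\frac{C^2w'^2}{-\sigma'}+\Big(\frac{A\circ w}\sigma\Big)'\ .$$
Integrate over $[0,s]$ with $s<D^2$. By the Cauchy--Schwarz inequality, the boundary terms are at most $C^2w(s)^2/\sigma(s)\le C^2\int_s^{D^2}w'^2/(-\sigma')$. Letting $s\to D^2$ and using~\eqref{eq:jensen} shows that $m=\sqrt{-\sigma'}/C$ is admissible. Hence $S\le CT$.

For $k=2$, take $A=w^2$ and $C=2$. For $k=4$, take $C^2=8/5$ and $A=\frac85w^2P$, where $P=1-\frac56w^2-\frac5{36}w^4$. Then $2C\sqrt A=\frac{16}5w\sqrt P$ and $A'+4w^3=\frac{16}5wU$, where $U=1-\frac5{12}w^2(1+w^2)$. The required inequalities follow from
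$$P-U^2=\frac{25}{36}w^4\Big(1-\frac{(1+w^2)^2}4\Big)\ge0\ .$$

\subsubsection{Proof of the Rate with One Query per Round}
Start with $x=z=x_0$ and run $J$ phases. Phase $i$ uses the rounds of Lemma~\ref{lem:potential} with $K=1$, $\lambda_1=1$, $c_1=0$ and $B=B_i$. It raises $\sqrt a$ from $\sigma_{i-1}$ to $\sigma_i$ in increments of at most $\sqrt{B_i/L}$, which meets the hypothesis of that lemma. The total number of rounds is at most $(S+\delta)\sqrt L+J$.

Suppose every answer has $u>\epsilon$. We claim that throughout phase $i$, some $\bar x\in X_*$ satisfies
\begin{equation}\label{eq:invariant}
au+B_i\|z-\bar x\|^2\le\sigma_{i-1}+B_is_{i-1}=\sigma_i+B_is_i\ .
\end{equation}
This holds at the start, and Lemma~\ref{lem:potential} preserves it within a phase. The right side is at most $B_iD^2$, because the slopes $B_i$ are nondecreasing. So $z$ stays within distance $D$ of $X_*$. Since each query is a convex combination of $x$ and $z$, so does $x$.

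At the end of phase $i<J$, let $\hat x$ be the minimizer nearest to $x$, and fix $c\in\partial\Psi(s_i)$. The growth bound gives
$$u\ge\Psi(\|x-\hat x\|^2)\ge\frac1{\sigma_i}+c\big(\|x-\hat x\|^2-s_i\big)\ .$$
Choose $\theta\in[0,1)$ so that $\gamma=\theta\sigma_i^2c\ge0$ satisfies $B_i+\gamma=(1-\theta)B_{i+1}$. Applying the last display to a fraction $\theta$ of the term $\sigma_i^2u$ in~\eqref{eq:invariant} gives
$$(1-\theta)(\sigma_i^2u-\sigma_i)+B_i\big(\|z-\bar x\|^2-s_i\big)+\gamma\big(\|x-\hat x\|^2-s_i\big)\le0\ .$$
The method now replaces $z$ by $(B_iz+\gamma x)/(B_i+\gamma)$. Replace $\bar x$ by $(B_i\bar x+\gamma\hat x)/(B_i+\gamma)\in X_*$. By convexity of the squared norm, \eqref{eq:invariant} holds at the start of phase $i+1$.

After phase $J$, inequality~\eqref{eq:invariant} gives $u\le1/\sigma_J=\epsilon$, a contradiction.

\appendix
\section{Detailed Application to H\"older Growth}
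Let $\varphi(r)=\alpha r^p$. Dividing values by $\epsilon$ and lengths by $(\epsilon/\alpha)^{1/p}$ makes $\alpha=\epsilon=1$. It replaces $L$ and $D$ by
$$L'=L\alpha^{-2/p}\epsilon^{2/p-1}\ ,\qquad D'=D(\alpha/\epsilon)^{1/p}\ .$$

\paragraph{The Values of $S$.}
Put $k=p/2$, and consider a large radius $R$. The function $\sigma$ equals $s^{-k}$ between $s_1=(k+1)^{1/k}$ and $s_2=kR^2/(k+1)$. Outside this interval it follows the tangents through $(0,1)$ and $(R^2,0)$. Hence
$$S(r^p,R,1)=\sqrt k\,s_1^{(1-k)/2}+\sqrt k\int_{s_1}^{s_2}s^{-(k+1)/2}ds+\frac{s_2^{(1-k)/2}}{\sqrt k}\ .$$
For $p>2$, this tends to $g_p$ as $R\to\infty$. Taking $R=D'$ and multiplying by $\sqrt{L'/L}$ gives the last three columns of Table~\ref{tab:rates}.

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
Extending weights by zero shows that $T_R=T(r^p,R,1)$ is nondecreasing in $R$. So $c_p$ exists, and Theorem~\ref{thm:explicit} gives $\sqrt{5/8}\,g_p\le c_p\le g_p$. As $\epsilon\to0$, both $L'$ and $D'$ tend to infinity, while $\theta=2(D')^{p-2}/L'=2\alpha D^{p-2}/L<1$ stays fixed. Fix $R$.

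For the upper bound, a standard accelerated method~\cite{Nesterov,Guler} reduces a distance bound $r\le D'$ to $r/2$ in $O(1+\sqrt{L'r^{2-p}})$ queries. Restarting it reaches distance $R$ after $O(\sqrt{L'}R^{1-p/2}+\log D')$ queries, and $\log D'=o(\sqrt{L'})$. Continuing with Theorem~\ref{thm:fixed} gives
$$\limsup_{\epsilon\to0}\frac{N(L)}{\sqrt{L'}}\le T_R+O(R^{1-p/2})\ .$$
Continuing instead with Theorem~\ref{thm:explicit} gives the same bound with $S(r^p,R,1)$ in place of $T_R$, using one query per round and growth from $X_*$.

For the lower bound, apply Section~\ref{subsec:lower} with radius $R$ and the growth function $r^p+\Lambda(r-\ell^2R)_+$. The numbers $y_k$ and $k_0$, and the threshold on $L'$, depend only on the values of this function on $[0,\ell^2R]$. They are thus independent of $\Lambda\ge0$. The resulting $F$ has the required growth everywhere, which settles the proximal oracle.

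For the gradient oracle, take $\Lambda$ so large that $F\ge(D')^p$ outside $B(x_*,2\ell R)$. At distance $r$ from $x_*$, we then have
$$F_{L'}\ge\min\Big\{(D')^p,\ \frac{L'}2(r-2\ell R)_+^2\Big\}\ge r^p\qquad\text{if }\ \frac{2\ell R}{1-\sqrt\theta}\le r\le D'\ .$$
For smaller $r$, the bound $F_{L'}\ge r^p$ follows from~\eqref{eq:envelope} once $L'$ is large. So (A3) holds on all of $B(x_*,D')$, and $\liminf N(L)/\sqrt{L'}\ge T_R$ for both oracles. Letting $R\to\infty$ completes the proof.
\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{ADLR} J.-F. Aujol, C. Dossal, H. Labarri\`ere, and A. Rondepierre. Heavy ball momentum for non-strongly convex optimization. arXiv:2403.06930, 2024.
\bibitem{ADR} J.-F. Aujol, C. Dossal, and A. Rondepierre. Convergence rates of the heavy-ball method under the {\L}ojasiewicz property. \emph{Math. Program.}, 198, 2023.
\bibitem{BDL} J. Bolte, A. Daniilidis, and A. Lewis. The {\L}ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. \emph{SIAM J. Optim.}, 17, 2007.
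\bibitem{Drori} Y. Drori. The exact information-based complexity of smooth convex minimization. \emph{J. Complexity}, 39, 2017.
\bibitem{DT} Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. \emph{J. Complexity}, 68, 2022.
\bibitem{Grimmer} B. Grimmer. General H\"older smooth convergence rates follow from specialized rates assuming growth bounds. arXiv:2104.10196, 2021.
\bibitem{Guler} O. G\"uler. New proximal point algorithms for convex minimization. \emph{SIAM J. Optim.}, 2, 1992.
\bibitem{GN} C. Guzm\'an and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 31, 2015.
\bibitem{OptISTA} U. Jang, S. Das Gupta, and E. K. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704, 2023.
\bibitem{KF} D. Kim and J. A. Fessler. Optimized first-order methods for smooth convex minimization. \emph{Math. Program.}, 159, 2016.
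\bibitem{Lemniscate} H. Kim, E. K. Ryu, and S. Das Gupta. A domain-specific harness for end-to-end automation of optimization research. arXiv:2608.07407, 2026.
\bibitem{Mazya} V. Maz'ya. \emph{Sobolev Spaces}. Springer, second edition, 2011.
\bibitem{Nem94} A. Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity}, 10, 1994.
\bibitem{NN} A. S. Nemirovskii and Yu. E. Nesterov. Optimal methods of smooth convex minimization. \emph{USSR Comput. Math. Math. Phys.}, 25, 1985.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Nesterov} Yu. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{RG} J. Renegar and B. Grimmer. A simple nearly optimal restart scheme for speeding up first-order methods. \emph{Found. Comput. Math.}, 22, 2022.
\bibitem{Roulet} V. Roulet and A. d'Aspremont. Sharpness, restart, and acceleration. \emph{SIAM J. Optim.}, 30, 2020.
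\bibitem{ITEM} A. Taylor and Y. Drori. An optimal gradient method for smooth strongly convex minimization. \emph{Math. Program.}, 199, 2023.
\bibitem{Wang} A. L. Wang. Optimal subgradient methods for Lipschitz convex optimization with error bounds. arXiv:2512.13863, 2025.
\end{thebibliography}}

\end{document}
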